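# The Optimal Regret of Independent Learning in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast average regret can vanish when the agents of a general-sum Markov game learn independently and are compared with arbitrary history-dependent deviations. Foster, Golowich and Kakade showed that such learning is intractable when the horizon is long. Their bounds do not determine the rate at a given horizon $H$, and they allow $\sqrt T$ regret at $H=2$. Among guarantees that depend at most polylogarithmically on the number of agents, we show that the optimal regret over $T$ episodes is $\widetilde\Theta(T^{1-1/(2H)})$ for every fixed $H$:

1. A decentralized algorithm gives each agent regret $\widetilde O(H\sqrt{SA}\,T^{1-1/(2H)})$ in any unknown game with $S$ states and $A$ actions per agent. It uses only the agent's own trajectories, with no shared randomness and no reachability assumption.
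2. Every algorithm, even a centralized one with unlimited computation, leaves some agent with regret $\widetilde\Omega(T^{1-1/(2H)}/H)$ in some game with one state, two actions per agent, and polynomially many agents. For known, succinctly described games, improving the exponent is PPAD-hard.

With discount factor $\gamma$, the same bounds show that the number of episodes needed for average regret $\epsilon$ is $\exp\big((1+o(1))\ln^2(1/\epsilon)/\ln(1/\gamma)\big)$. The lower bounds rest on games in which any equilibrium that can be found efficiently discloses about $2\log_2(1/\epsilon)$ new bits of its correlating randomness at every step.

## 1 Introduction

Markov games are the standard model of several agents acting in a common, changing environment. The simplest way to train such agents is to let each run its own learning rule on its own observations. Success is measured by *regret*, the amount that an agent could have gained by switching to the best single policy in hindsight. When all regrets are small, the uniform mixture of the policies played is an approximate *coarse correlated equilibrium* (CCE).

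### 1.1 Rates for decentralized learning

At horizon $H=1$, adversarial bandit algorithms give each agent regret $\widetilde O(\sqrt{AT})$, however large the number $m$ of agents. For longer horizons, V-learning [JLWY21, SMB22, MB21] finds an $\epsilon$-CCE from $\widetilde O(\mathrm{poly}(H,S,A)/\epsilon^2)$ episodes. However, executing its output requires shared randomness, and it does not bound the regret incurred during training.

Foster, Golowich and Kakade [FGK23] explained this gap. Independent learners who run for $T$ episodes produce a *$T$-sparse* CCE, that is, a mixture of $T$ product policies. They proved that sparse CCE are PPAD-hard to compute with three players, and require exponentially many queries with many players.

Their reductions need $\log T\lesssim\epsilon^2H$, so the horizon of the hard game must grow with the number of episodes. They do not say how regret behaves when $H$ is fixed and training continues.

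> **Problem 1.1.** Fix a horizon $H$. What is the largest $\alpha$ for which independent learners can guarantee regret $\widetilde O(T^{1-\alpha})$, with a prefactor that may depend on $H,S,A$ but only polylogarithmically on $m$?

Some restriction on $m$ is needed. At a cost exponential in $m$, one can learn the whole game and play an approximate Nash equilibrium. The restriction in Problem 1.1 is the one that bandit algorithms and V-learning satisfy.

**Previous work.** Erez et al. [ELS+22] obtain exponents independent of $H$, but only against Markov deviations.

The closest work is that of Yorulmaz, Aydın and Başar [YAB26], who allow general deviations. Given exact action values after each episode, their algorithm has regret $O(T^{1-3/(3H+1)})$, with a prefactor polynomial in $m$. They treat trajectory feedback under a reachability condition. For discounted games they give quasi-polynomial algorithms, and they exclude polynomial time under the Exponential Time Hypothesis for PPAD.

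Hardness of sparse CCE has also been extended to extensive-form games [AKSZ24, PR24a], and to three-player normal-form games at subpolynomial sparsity [CDF+26]. None of these results rules out $\alpha=1/2$ at any fixed horizon.

### 1.2 Our contributions

The answer to Problem 1.1 is $\alpha=1/(2H)$.

**Theorem 1.2** (Informal version of Corollary 3.2). *There is a decentralized algorithm, with polynomial time per episode, whose regret in self-play is $\widetilde O(H\sqrt{SA}\,T^{1-1/(2H)})$.*

**Theorem 1.3** (Informal version of Corollary 4.2 and Theorem 4.3). *Every learning algorithm has worst-case regret $\widetilde\Omega(T^{1-1/(2H)}/H)$, even when $S=1$ and $A=2$. Unless $\mathsf{PPAD}\subseteq\mathsf{RP}$, knowing a circuit for the game does not allow a polynomial-time algorithm to improve the exponent.*

Thus the optimal rate is already $T^{3/4}$ for two-step games. Our bounds allow different steps to carry different weights, so they also settle the discounted case.

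**Theorem 1.4** (Informal version of Corollary 4.4). *With discount factor $\gamma$, reaching average regret $\epsilon$ takes $\exp\big((1+o(1))\ln^2(1/\epsilon)/\ln(1/\gamma)\big)$ episodes.*

The quasi-polynomial behavior found in [YAB26] is therefore unconditionally necessary with many players.

**Proof techniques.** As in [FGK23], we view the index of a random episode as a secret that a deviator gradually learns. Their argument finds a step at which almost nothing is learned. We construct games in which every step must disclose about $2\ln(1/\epsilon)$ nats, unless play reveals the solution of a hard fixed-point problem. The secret has only $\ln T$ nats, which forces $T\gtrsim\epsilon^{-2H}$. The algorithm spends the secret at this same rate, using one digit of the episode number per step.

### 1.3 Organization

Section 2 gives the model. Sections 3 and 4 state the upper and lower bounds with proof overviews, and Section 5 discusses them. Full proofs are in the appendices.

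**Notation.** We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. Entropy $\mathrm{Ent}$ and mutual information $I$ are in nats. Unless stated otherwise, $c,C,C_0,\dots$ are positive absolute constants.

## 2 Preliminaries

### 2.1 Markov games

A game has $m$ agents, $S$ states, at most $A$ actions per agent, horizon $H$, an initial distribution, and transition kernels $\mathbb P_h$. At step $h$, the agents see $s_h$ and choose a joint action $\mathbf a_h$. Agent $i$ receives $r_{i,h}=R_{i,h}(s_h,\mathbf a_h)$, and $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,\mathbf a_h)$.

Rewards at step $h$ lie in $[0,w_h]$, where the weights $w_h>0$ are known and $\sum_hw_h\le1$. Put $W_h=\sum_{h'\ge h}w_{h'}$. The *standard* case is $w_h=1/H$, which is the model of [FGK23] up to an affine change of rewards. The *discounted* case is $H=\infty$ and $w_h=(1-\gamma)\gamma^{h-1}$.

### 2.2 Policies, regret, and sparse equilibria

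A *general policy* chooses an action from the states seen so far and the agent's own past actions and rewards, using private randomness. A *Markov policy* uses only the current step and state. Let $V_i^\sigma$ be agent $i$'s expected total reward under a product policy $\sigma$. Its regret on $\sigma^{(1)},\dots,\sigma^{(T)}$ is
$$
\mathrm{Reg}_{i,T}=\max_{\pi_i}\sum_{t=1}^T\Big(V_i^{\pi_i\times\sigma^{(t)}_{-i}}-V_i^{\sigma^{(t)}}\Big),
$$
where $\pi_i$ ranges over general policies.

A *$T$-sparse* policy draws a shared *seed* $\omega$ taking at most $T$ values, with arbitrary probabilities, and then plays a product policy $\sigma^\omega$. It is an *$\epsilon$-CCE* if no agent gains more than $\epsilon$ by switching to a general policy that is not given $\omega$. If $\mathrm{Reg}_{i,T}\le\epsilon T$ for all $i$, the uniform mixture of the $\sigma^{(t)}$ is a $T$-sparse $\epsilon$-CCE.

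### 2.3 Access models

A *decentralized* learner sees only the states and its own actions and rewards. For lower bounds we allow a centralized algorithm to make *generative queries*. A query $(h,s,\mathbf a)$ returns the transition law and every agent's reward. Any $T$ episodes of play can be simulated with $TH$ queries.

## 3 Upper bound for decentralized algorithms

### 3.1 The algorithm

The agents use common positive integers $K_1,\dots,K_H$ and play $N=\sum_{h=1}^HK_1\cdots K_h$ episodes. For a failure probability $\delta$, let $\iota=\ln(7SAN/\delta)$ and $\beta(n)=C_1\iota\sqrt{A/n}$.

> **Algorithm 1** (run by each agent $i$). Call $\mathrm{Run}(1)$. The call $\mathrm{Run}(H+1)$ plays no episodes and returns the zero function. For $h\le H$, $\mathrm{Run}(h)$ does the following.
>
> 1. For each state $s$, start a fresh copy of the bandit algorithm Exp3-IX [Neu15], with reward range $[0,W_h]$. The agent's policy $\sigma_{i,h}(s)$ is always this copy's current distribution.
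> 2. For rounds $k=1,\dots,K_h$:
>    - Set $\bar V_k\leftarrow\mathrm{Run}(h+1)$.
>    - Play one episode with $\sigma_i$, called a *level-$h$ probe*. Give the copy at $(h,s_h)$ the reward $g_k=r_{i,h}+\bar V_k(s_{h+1})$ for the action it chose. Update no other copy.
> 3. Let $n(s)$ count these probes with $s_h=s$, and let $\hat g(s)$ be their average $g_k$. Return
> $$\bar V(s)=\min\{W_h,\ \hat g(s)+W_h\beta(n(s))\},$$
> with $\bar V(s)=W_h$ if $n(s)=0$.

The algorithm plays Markov policies and uses $O(HSA)$ arithmetic operations per episode.

Per-state bandits with optimistic values come from V-learning. Letting early steps change more slowly than late ones is the idea behind the step sizes of [YAB26]. The nested restarts follow the schedule used for swap regret in [DDFG24, PR24b].

### 3.2 Main result

**Theorem 3.1.** *If all agents run Algorithm 1, then for each $i$, with probability at least $1-\delta$,*
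$$
\frac{\mathrm{Reg}_{i,N}}N\le C\iota\sqrt{SA}\sum_{h=1}^H\frac{W_h}{\sqrt{K_h}}.
$$

**Corollary 3.2.** *In the standard case, for every $T$, the parameters can be chosen so that for each $i$, with probability at least $1-\delta$,*
$$
\mathrm{Reg}_{i,T}\le CH\sqrt{SA}\,\ln(7SAT/\delta)\,T^{1-1/(2H)}.
$$

Replacing $\delta$ by $\delta/m$ covers all agents at once.

**Proof overview.** Call the level-$H$ probes *leaves*. A uniformly random leaf has independent digits $(k_1,\dots,k_H)$, and its policy at step $h$ depends only on $k_1,\dots,k_h$. A deviator arriving at step $h$ therefore knows nothing about $k_h$. It faces the average play of one complete run of bandit algorithms.

A bandit controls regret only over the rounds in which its state is visited, whereas the deviator faces the average over all rounds. These two averages are close, because the policies at earlier steps are frozen throughout the run. The bonus covers rarely visited states.

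## 4 Lower bounds for multi-player games

### 4.1 Main results

**Theorem 4.1.** *Let $H<\infty$, $\epsilon\in(0,1/2]$ and $Q\ge2$, and put $L=\ln(QH/\epsilon)$. There is $m\le H(L/\epsilon)^{C_0}$ with the following property. Suppose that a randomized algorithm, on every $m$-player game with one state and two actions per agent, makes at most $Q$ generative queries and outputs a $T$-sparse $\epsilon$-CCE with probability at least $1/2$. Then*
$$
T\ge\prod_{h=1}^H\max\Big\{1,\Big(\frac{c\,w_h}{\epsilon L}\Big)^2\Big\}.
$$

**Corollary 4.2.** *For all $H$ and $T$, and every algorithm that plays $T$ episodes of an unknown game, there is a standard game with $S=1$, $A=2$ and $m=\mathrm{poly}(H,T^{1/H},\ln T)$ on which, with probability at least $1/2$,*
$$
\max_i\mathrm{Reg}_{i,T}\ge\frac{c'\,T^{1-1/(2H)}}{H\ln(3HT)}.
$$

The next result concerns games whose rewards are computed by a given circuit. It starts from the PPAD-complete problem Pure-Circuit [DFHM22], recalled in Appendix B.1.

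**Theorem 4.3.** *Fix $\eta\in(0,1)$. Given $H$ and a Pure-Circuit instance with $d$ nodes, one can construct in time $\mathrm{poly}(d,H)$ an accuracy $\epsilon=1/\mathrm{poly}(d,H)$ and a circuit for a standard game with $S=1$, $A=2$ and horizon $H$, such that the following holds. From $2/\epsilon$ independent episodes of any $\epsilon$-CCE of sparsity at most $\epsilon^{-(2-\eta)H}$, one can solve the instance in polynomial time with probability at least $2/3$.*

As in [FGK23], let $\mathsf{RP}$ denote the total search problems solvable in randomized polynomial time. Unless $\mathsf{PPAD}\subseteq\mathsf{RP}$, for fixed $H$ and $\alpha>1/(2H)$, no polynomial-time algorithm outputs efficiently executable product policies with regret $O(T^{1-\alpha})$.

**Corollary 4.4.** *Fix $\gamma\in(0,1)$, $S\ge1$ and $A\ge2$. Let $T_\epsilon$ be the least number of episodes in which some algorithm gives every agent average regret at most $\epsilon$, with probability at least $2/3$, in all unknown discounted games with $m\le\exp(\ln^2(1/\epsilon))$. As $\epsilon\to0$,*
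$$
\ln T_\epsilon=\frac{\ln^2(1/\epsilon)}{\ln(1/\gamma)}\pm O\big(\ln(1/\epsilon)\ln\ln(1/\epsilon)\big).
$$
*This holds both for centralized and for decentralized algorithms.*

### 4.2 Proof overview

A separate team of agents acts at each step, after observing the earlier teams. A team's payoff is settled once it has acted, so its members cannot be punished. We therefore do not need the kibitzer of [FGK23].

The team's actions determine a vector $v\in[-1,1]^M$. The game responds with a *label* $\ell$, and the team's incentives are given by a sign vector $\xi_\ell$. Different labels have almost independent sign vectors. Hence, if $\bar p$ is the law of the label given the past, a typical deviator can earn about $\|\bar p\|_2$ above the baseline.

The main step is to choose the label so that the team itself earns almost nothing above the baseline: $\langle v,\xi_\ell\rangle\le2\epsilon$. The label's law must also be Lipschitz in $v$, so that one deviator hardly changes it, and must have small support. Since Nash equilibria exist, these requirements cannot all hold everywhere. We meet them except at vectors $v$ that reveal an approximate fixed point of a hard function $f$.

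The construction is a continuous diagonalization. We weight the labels that correlate with $v$, and build the new label block by block. Each block is obtained by applying $f$ to the weighted mean of that block among the surviving labels. Unless the mean is almost fixed by $f$, the result is far from a constant fraction of the surviving weight. After $O(\log(1/\epsilon))$ blocks, almost no weight survives.

Small regret now forces $\|\bar p\|_2\lesssim\epsilon/w_h$, so the label has entropy at least about $2\ln(w_h/\epsilon)$ given the past. Given the seed as well, $v$ concentrates and the label has little entropy. The difference is information about the seed, and it adds up over the steps.

## 5 Discussion and interpretation

### 5.1 On the amount of shared randomness

Corollary 3.2 is nontrivial only when $T$ is exponential in $H$, so it is consistent with [FGK23]. V-learning avoids this cost by using a shared seed.

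Theorem 4.3 bounds the length of any such seed. Unless $\mathsf{PPAD}\subseteq\mathsf{RP}$, an efficiently computable and executable $\epsilon$-CCE needs $(2-\eta)H\log_2(1/\epsilon)$ shared bits in the worst case. This remains meaningful for growing $H$, because our reduction only samples episodes. The reduction for general policies in [FGK23] instead maintains a weight for every value of the seed.

### 5.2 Polynomial dependence on the number of players

Suppose that, at a fixed horizon, a learner guarantees regret $O(m^aT^{1-\alpha})$. Take $T$ to be a large multiple of $\epsilon^{-(1+2C_0a)/\alpha}$. For small $\epsilon$, the games in Theorem 4.1 have $m\le\epsilon^{-2C_0}$, so the learner finds an $\epsilon$-CCE. The theorem gives $T\ge\epsilon^{-2H+o(1)}$, and therefore
$$
\alpha\le\frac{1+2C_0a}{2H}.
$$
A prefactor of any fixed degree in $m$ thus still leaves $\alpha=O(1/H)$.

Our lower bounds use a growing number of players. They do not determine the best polynomial-time rate when $m$ is constant.

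### 5.3 Comparison under exact feedback

Nested restarts also improve the rate $T^{1-3/(3H+1)}$ of [YAB26] in their full-feedback model.

**Proposition 5.1.** *In the standard case, suppose that after each episode every agent sees its exact action values, under the policy just played, at all steps and states. Then, for $T\ge2$, a decentralized algorithm attains regret $O(mH\ln A\,\ln^4T\cdot T^{1-1/H})$.*

## A Proofs of upper bounds

### A.1 Preliminaries

We use two standard results.

- **Exp3-IX** [Neu15, Theorem 1]. Use the anytime learning rates, and let $\iota\ge\ln(2A)$. Against an adaptive adversary with rewards in $[0,1]$, for each $n$, the realized regret after $n$ rounds is at most $C_2\iota\sqrt{An}$ with probability at least $1-e^{-\iota}$.
- **Freedman's inequality** [Fre75]. Suppose that adapted variables in $[0,1]$ have conditional variances summing to at most $\bar n$. With probability at least $1-2e^{-\iota}$, their sum is within $2\sqrt{\bar n\iota}+2\iota$ of the sum of their conditional means.

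We set $C_1=C_2+22$ in Algorithm 1.

### A.2 Proof of Theorem 3.1

Fix an agent $i$ and a call to $\mathrm{Run}(h)$. All agents follow the same schedule, so no policy at a step before $h$ changes during the call. Hence $s_h$ has the same conditional law $\rho$ in every episode of the call, and $\rho$ is determined when the call begins.

The joint policy at step $h$ is constant during round $k$. Call it $\sigma^k$, and define
$$
G_k(s,a)=\mathbb E\big[R_{i,h}(s,a,\mathbf a_{-i})+\bar V_k(s')\big],\qquad
G_k(s)=\mathbb E_{a\sim\sigma_i^k(s)}G_k(s,a).
$$
The first expectation is over $\mathbf a_{-i}\sim\sigma^k_{-i}(s)$ and $s'\sim\mathbb P_h(\cdot\mid s,a,\mathbf a_{-i})$.

**Lemma A.1.** *With probability at least $1-\delta$, the function $\bar V$ returned by every call satisfies, for every $s$,*
$$
\max_a\frac1{K_h}\sum_kG_k(s,a)\ \le\ \bar V(s)\ \le\ \frac1{K_h}\sum_kG_k(s)+C\iota W_h\sqrt{\frac A{K_h\rho(s)}}.\tag{1}
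$$

*Proof.* Fix a call and a state $s$, and rescale so that $W_h=1$. Let $X_k$ indicate that the probe of round $k$ has $s_h=s$. Put $n=\sum_kX_k$ and $\bar n=K_h\rho(s)$.

In each probe, draw the opponents' actions at step $h$, and a next state for every action $a$ of agent $i$, before drawing agent $i$'s action. This defines the reward $g_k(a)$ that the bandit would receive for each $a$.

Condition on everything before the probe, which includes $\bar V_k$. The variables $X_k$, $X_kg_k(a)$ and $X_kg_k$ have conditional means $\rho(s)$, $\rho(s)G_k(s,a)$ and $\rho(s)G_k(s)$. Each has conditional variance at most $\rho(s)$. By Freedman's inequality, each of these $A+2$ sums is within $E=2\sqrt{\bar n\iota}+2\iota$ of the sum of its conditional means, except with probability $2e^{-\iota}$.

We also require the Exp3-IX bound for each possible number of visits, padding the bandit's sequence with dummy rounds if needed. There are at most $N$ calls, with $N$ rounds in total. The overall failure probability is therefore at most $SN(2A+5)e^{-\iota}\le\delta$. Assume that no failure occurs.

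From $\bar n\le n+E\le n+\bar n/2+4\iota$ we get $\bar n\le2n+8\iota$. Thus $E\le11\iota\sqrt n$ when $n\ge1$. If a sum is within $E$ of $\bar nx$ for some $x\in[0,1]$, it is within $2E$ of $nx$. Consequently, for $n\ge1$,
$$
\Big|\frac1n\sum_kX_kg_k(a)-\frac1{K_h}\sum_kG_k(s,a)\Big|\le\frac{22\iota}{\sqrt n},\qquad
\Big|\hat g(s)-\frac1{K_h}\sum_kG_k(s)\Big|\le\frac{22\iota}{\sqrt n}.\tag{2}
$$

The first estimate and the bandit guarantee bound the left side of (1) by $\hat g(s)+\beta(n)$. That side is also at most $1$, which handles the truncation and the case $n=0$.

The right inequality of (1) is trivial if $\bar n\le64\iota$ and $C\ge8$. Otherwise $E\le\bar n/2$, so $n\ge\bar n/2$, and it follows from the second estimate in (2). ∎

*Proof of Theorem 3.1.* Fix a training run on which Lemma A.1 holds. Draw a uniform leaf $(k_1,\dots,k_H)$ and play a fresh episode with its policy. Let $\bar V_h^\star$ be the function returned by the level-$h$ call containing this leaf, and put $\bar V^\star_{H+1}=0$. The function $\bar V^\star_h$ depends only on $k_1,\dots,k_{h-1}$.

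First let agent $i$ use any general policy $\pi_i$. The digit $k_h$ is independent of the earlier digits, the trajectory up to $s_h$, and the action chosen by $\pi_i$ at step $h$. The left inequality of (1) therefore gives
$$
\mathbb E\big[r_{i,h}+\bar V^\star_{h+1}(s_{h+1})\big]\le\mathbb E\,\bar V^\star_h(s_h).
$$
Summing over $h$ shows that $\pi_i$ earns at most $\mathbb E\,\bar V^\star_1(s_1)$.

Now let every agent follow the leaf. Given $k_1,\dots,k_{h-1}$, the state $s_h$ has the law $\rho$ of the corresponding call. The right inequality of (1), together with $\sum_s\sqrt{\rho(s)}\le\sqrt S$, gives
$$
\mathbb E\,\bar V^\star_h(s_h)\le\mathbb E\big[r_{i,h}+\bar V^\star_{h+1}(s_{h+1})\big]+C\iota W_h\sqrt{SA/K_h}.
$$
Summing again, the average gain of $\pi_i$ over the leaves is at most
$$\Delta=C\iota\sqrt{SA}\sum_hW_h/\sqrt{K_h}.$$

It remains to count the other episodes. For $h<H$, a level-$h$ probe uses the same policies at steps $1,\dots,h$ as all leaves in its round. The gain of $\pi_i$ on that probe thus exceeds its average gain on those leaves by at most $2W_{h+1}$. The level-$h$ rounds partition the leaves into equal parts, so the average gain over level-$h$ probes is at most $\Delta+2W_{h+1}$.

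These probes form at most a $1/K_{h+1}$ fraction of all episodes. Hence $\mathrm{Reg}_{i,N}/N\le\Delta+2\sum_hW_h/K_h$, which proves the theorem. ∎

### A.3 Proofs of Corollary 3.2 and Proposition 5.1

*Proof of Corollary 3.2.* The bound is trivial if $T^{1/H}<3$. Otherwise set every $K_h$ equal to $K=\lfloor T^{1/H}\rfloor-1\ge T^{1/H}/3$. Then
$$K^H\le N\le(K+1)^H\le T\le(K+2)^H.$$
Apply Theorem 3.1, and play arbitrarily in the remaining $T-N\le2HT/K$ episodes. ∎

*Proof of Proposition 5.1.* Let $K=\lfloor T^{1/H}\rfloor$, which we may assume is at least $2$. Use the schedule of Algorithm 1 with all $K_h=K$, omitting the probes at levels $h<H$. At each $(h,s)$, run Optimistic Hedge. After each round, feed it the action values averaged over that round's episodes.

The updates are deterministic, and action values at steps after $h$ do not depend on policies at steps up to $h$. So every call at level $h+1$ plays the same sequence of policies at steps after $h$. Let $U_{i,h+1}(s)$ be agent $i$'s continuation value from $(h+1,s)$, averaged over that sequence.

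At $(h,s)$ the agents therefore repeatedly play one fixed normal-form game, with payoffs $R_{i,h}+\mathbb P_hU_{i,h+1}\in[0,1]$. In self-play on a fixed game, suitably tuned Optimistic Hedge has average regret at most $\zeta=O(m\ln A\ln^4K/K)$ [DFG21].

The left inequality of (1) now holds with $\bar V=U_{i,h}+(H-h+1)\zeta$ at level $h$. As in the proof of Theorem 3.1, every deviation gains at most $H\zeta$ on average. The remaining $T-K^H\le HT/K$ episodes contribute at most one each. ∎

## B Proofs of lower bounds

### B.1 Preliminaries: hard fixed points

For $f:[0,1]^d\to[0,1]^d$, an *$\epsilon_0$-fixed point* is an $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$. Lipschitz constants of $f$ refer to $\|\cdot\|_\infty$.

**Theorem B.1** (Babichenko [Bab16], extending [HPV89]). *There are constants $\lambda,\epsilon_0,c_0>0$ such that, for all large $d$, any randomized algorithm that finds an $\epsilon_0$-fixed point of every $\lambda$-Lipschitz $f:[0,1]^d\to[0,1]^d$ with probability at least $1/4$ needs $2^{c_0d}$ evaluations of $f$.*

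We may assume that $\lambda\ge3$ and $\epsilon_0\le1/6$.

A Pure-Circuit instance has $d$ nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [DFHM22].

To convert an instance to a function $f$, clip each of the following expressions to $[0,1]$. For the output of a NOR gate with inputs $u,u'$, use $2-3\max\{x_u,x_{u'}\}$. For the two outputs of a PURIFY gate with input $u$, use $3x_u-\frac12$ and $3x_u-\frac32$. This $f$ is $3$-Lipschitz. Any $\frac16$-fixed point gives a solution, by reading $[0,\frac16]$ as $0$, $[\frac56,1]$ as $1$, and everything else as $\bot$.

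**Parameters.** In Sections B.2–B.4, fix a $\lambda$-Lipschitz $f$, and let $\epsilon\le1/2$ be a power of $1/2$. Set
$$
\kappa=\lceil4/\epsilon_0\rceil,\qquad J=\big\lceil(2/\epsilon_0)\ln(2/\epsilon^3)\big\rceil,\qquad D=dJ.
$$
The set of labels is $\mathcal L=\{0,\frac1\kappa,\dots,1\}^D$. We write a label as $\ell=(\ell^1,\dots,\ell^J)$, with blocks $\ell^j\in[0,1]^d$.

### B.2 Sign vectors

We use a standard almost four-wise independent family [NN93, AGHP92]. For vectors in $\mathbb R^M$, let $\langle v,v'\rangle=\mathbb E_z[v(z)v'(z)]$, where $z$ is a uniform coordinate. Norms of distributions and weights on $\mathcal L$ are not normalized.

**Lemma B.2.** *There are $M=O(D^2/\epsilon^8)$ and vectors $\xi_\ell\in\{\pm1\}^M$, for $\ell\in\mathcal L$, with the following properties.*

1. *For each $v\in[-1,1]^M$, at most $2/\epsilon^2$ labels satisfy $\langle v,\xi_\ell\rangle>\epsilon$. They can be listed in polynomial time.*
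2. *For every distribution $p$ on $\mathcal L$, we have $\mathbb E_z\big|\sum_\ell p_\ell\xi_\ell(z)\big|\ge(\|p\|_2-\epsilon)/2$.*

*Proof.* Identify the labels with distinct nonzero elements $e_\ell\in\mathbb F_{2^b}$, where $b=O(D)$. Let $P_\ell\in\mathbb F_2[X]$ be the polynomial of degree less than $2b$ whose coefficient vector is $(e_\ell,e_\ell^3)\in\mathbb F_2^{2b}$. These vectors are columns of the parity-check matrix of a double-error-correcting BCH code. Hence every sum of between one and four distinct $P_\ell$ is nonzero.

Take a field $\mathbb F$ of characteristic two and size $q\in[64b/\epsilon^4,128b/\epsilon^4)$. Put $M=q^2$ and
$$
\xi_\ell(z_1,z_2)=(-1)^{\mathrm{Tr}(z_2P_\ell(z_1))},\qquad(z_1,z_2)\in\mathbb F^2.
$$
For any set $U$ of between one and four labels,
$$
\mathbb E_z\prod_{\ell\in U}\xi_\ell(z)=\Pr_{z_1}\Big[\sum_{\ell\in U}P_\ell(z_1)=0\Big]\in[0,\epsilon^4/32].\tag{3}
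$$

For part 1, suppose that $R$ labels have correlation above $\epsilon$ with $v$. Applying Cauchy–Schwarz to the sum of their vectors and using (3) gives $R^2\epsilon^2\le R+R^2\epsilon^2/2$. Thus $R\le2/\epsilon^2$.

To list these labels, compute $\hat v(z_1,y)=\mathbb E_{z_2}[v(z_1,z_2)(-1)^{\mathrm{Tr}(z_2y)}]$. By Parseval's identity, at most $4q/\epsilon^2$ pairs have $\hat v(z_1,y)\ge\epsilon/2$. Since $\langle v,\xi_\ell\rangle=\mathbb E_{z_1}\hat v(z_1,P_\ell(z_1))$, each desired $P_\ell$ passes through more than $\epsilon q/2$ of these pairs.

Given $n$ pairs, the Guruswami–Sudan algorithm [GS99] finds in polynomial time all polynomials of degree at most $k$ that pass through more than $\sqrt{kn}$ of them. It applies here because $\epsilon q/2>\sqrt{8bq}/\epsilon$.

For part 2, we may assume $\|p\|_2\ge\epsilon$. Let $F=\sum_\ell p_\ell\xi_\ell$. Expanding and using (3),
$$\mathbb EF^2\ge\|p\|_2^2,\qquad \mathbb EF^4\le3\|p\|_2^4+\epsilon^4\le4\|p\|_2^4.$$
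Hölder's inequality gives $\mathbb E|F|\ge(\mathbb EF^2)^{3/2}/(\mathbb EF^4)^{1/2}\ge\|p\|_2/2$. ∎

### B.3 Choosing a label by diagonalization

Given $v\in[-1,1]^M$, define weights $\nu_0(\ell)=[\langle v,\xi_\ell\rangle-\epsilon]_+$. Write $|\nu|$ for total weight, so that $|\nu_0|\le2/\epsilon^2$. Let $\psi(t)=\min\{1,[2-\kappa t]_+\}$. For $j=1,\dots,J$, set
$$
x^j=\frac{\sum_\ell\nu_{j-1}(\ell)\,\ell^j}{\max\{|\nu_{j-1}|,\epsilon\}}\in[0,1]^d,\qquad u^j=f(x^j),\qquad
\nu_j(\ell)=\nu_{j-1}(\ell)\,\psi\big(\|\ell^j-u^j\|_\infty\big).
$$
Let $u=(u^1,\dots,u^J)$. Define $p(v)$ to be the law of the label $\lfloor\kappa u+\theta\mathbf 1\rfloor/\kappa$, where a single uniform $\theta\in[0,1)$ is used for all coordinates. Computing $p(v)$ takes $J$ evaluations of $f$.

Call $v$ *solving* if one of $x^1,\dots,x^J$ is an $\epsilon_0$-fixed point of $f$.

**Lemma B.3.** *The map $p$ has the following properties.*

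1. *The support of $p(v)$ has at most $D+1$ labels.*
2. *If $v$ is not solving, then $\langle v,\xi_\ell\rangle\le2\epsilon$ for every $\ell$ in this support.*
3. *For some $\Lambda\le d\,\epsilon^{-O(1)}$ and all $v,v'$, we have $\|p(v)-p(v')\|_1\le\Lambda\|v-v'\|_\infty$.*

*Proof.* As $\theta$ increases, each coordinate of the label changes at most once. This proves part 1.

For part 2, suppose that $|\nu_{j-1}|\ge\epsilon$, and draw $\ell$ with probability proportional to $\nu_{j-1}$. Then $x^j=\mathbb E\ell^j$, so
$$
\epsilon_0<\|x^j-u^j\|_\infty\le\mathbb E\|\ell^j-u^j\|_\infty\le\frac2\kappa+\Pr\Big[\|\ell^j-u^j\|_\infty>\frac2\kappa\Big].
$$
The last event has probability at least $\epsilon_0/2$, and its labels get weight zero in $\nu_j$. Thus $|\nu_j|\le(1-\epsilon_0/2)|\nu_{j-1}|$. Weights never increase, so the choice of $J$ gives $|\nu_J|\le\epsilon$.

Every $\ell$ in the support of $p(v)$ has $\|\ell-u\|_\infty\le1/\kappa$, so all its factors $\psi$ equal one. Hence $\nu_0(\ell)=\nu_J(\ell)\le\epsilon$, which proves part 2.

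For part 3, use primes for the quantities computed from $v'$, and let $\Delta_j=\|\nu_j-\nu_j'\|_1$. Lemma B.2 gives $\Delta_0\le4\epsilon^{-2}\|v-v'\|_\infty$.

Let $Y=\max\{|\nu_{j-1}|,\epsilon\}$. In passing from $v$ to $v'$, the denominator of $x^j$ and each coordinate of its numerator change by at most $\Delta_{j-1}$. Since $x'^j\in[0,1]^d$, it follows that
$$
\|x^j-x'^j\|_\infty\le2\Delta_{j-1}/Y,\qquad\|u^j-u'^j\|_\infty\le2\lambda\Delta_{j-1}/Y.
$$
The function $\psi$ is $\kappa$-Lipschitz and bounded by one, so
$$
\Delta_j\le\Delta_{j-1}+|\nu_{j-1}|\cdot2\kappa\lambda\Delta_{j-1}/Y\le(1+2\kappa\lambda)\Delta_{j-1}.
$$
Finally, rounding $u$ and $u'$ with the same $\theta$ shows that $\|p(v)-p(v')\|_1\le2\kappa D\|u-u'\|_\infty$. We may therefore take
$$\Lambda=16\kappa\lambda D\epsilon^{-3}(1+2\kappa\lambda)^J.$$
This is $d\,\epsilon^{-O(1)}$, because $J=O(\ln(1/\epsilon))$. ∎

### B.4 The game and its information cost

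Let $F(v)=\sum_\ell p_\ell(v)\xi_\ell\in[-1,1]^M$. Let $\widetilde F(v)$ be $F(v)$ with each coordinate rounded toward zero to a multiple of $\epsilon$. Put $n=\lceil M(\Lambda\ln|\mathcal L|/\epsilon)^2\rceil$.

**Definition B.4.** The game $\mathcal G(f,\epsilon)$ has one state and $m=HMn$ agents, each with actions $\pm1$. The agents form $H$ teams, and each team has $M$ groups of size $n$. At step $h$, let $v_h\in[-1,1]^M$ list the average actions of the groups of team $h$. The rewards at this step are as follows.

- A member of group $z$ of team $h$ who plays $a$ receives $w_h\big(1+a\widetilde F_z(v_h)\big)/2$.
- A member of a later team receives $w_h\,\mathrm{enc}(v_h)$, where $\mathrm{enc}$ is an injective binary encoding of the possible values of $v_h$ into $[0,1]$.
- A member of an earlier team receives $0$.

Passing observations through rewards is a device from [FGK23]. The entropy accounting below is in the spirit of work on repeated games with limited randomness [NO99].

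**Proposition B.5.** *Consider an $\epsilon$-CCE of $\mathcal G(f,\epsilon)$ with a finite seed $\omega$. If each $v_h$ is solving with probability at most $\epsilon$, then*
$$
\mathrm{Ent}(\omega)\ge\sum_{h=1}^H\Big[\ln\frac{w_h^2}{3200\,D\epsilon^2}\Big]_+.
$$

*Proof.* Represent each agent's private randomness by an independent tape. Fix $h$ and write $v_{<h}=(v_1,\dots,v_{h-1})$.

The vector $v_{<h}$ is a function of $\omega$ and the tapes of earlier teams. The step-$h$ action of a member of team $h$ is a function of $\omega$, $v_{<h}$ and its own tape. These actions are therefore independent given $(\omega,v_{<h})$.

For the analysis, draw $\ell_h\sim p(v_h)$ with fresh randomness. Let $\bar p=\mathbb E[p(v_h)\mid v_{<h}]$ be its law given $v_{<h}$.

*Step 1: the label is unpredictable from the past.* Let $\bar F=\sum_\ell\bar p_\ell\xi_\ell=\mathbb E[F(v_h)\mid v_{<h}]$. An agent $i$ in group $z$ of team $h$ can read $v_{<h}$ from its rewards. It can therefore deviate to playing $\mathrm{sign}(\bar F_z)$ at step $h$.

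Couple this deviation with equilibrium play, using the same seed and tapes. The agent's rewards at other steps do not change. The vector $v_h$ changes by at most $2/n$, so $F_z(v_h)$ changes by at most $2\Lambda/n\le\epsilon$. Allowing $\epsilon$ for each of the two roundings, the agent gains at least
$$
\frac{w_h}2\Big(\mathbb E|\bar F_z|-\mathbb E[a_{i,h}F_z(v_h)]-3\epsilon\Big).
$$

Now average over the team. By Lemma B.2, the first term averages to at least $(\mathbb E\|\bar p\|_2-\epsilon)/2$. The second averages to $\mathbb E\langle v_h,F(v_h)\rangle$. This is at most $3\epsilon$, by Lemma B.3 and the bound on the probability of solving. No agent gains more than $\epsilon$, so
$$
\mathbb E\|\bar p\|_2\le4\epsilon/w_h+13\epsilon\le17\epsilon/w_h.\tag{4}
$$
Shannon entropy is at least collision entropy. With Jensen's inequality, this gives
$$
\mathrm{Ent}(\ell_h\mid v_{<h})\ge\mathbb E\big[-2\ln\|\bar p\|_2\big]\ge2\ln\frac{w_h}{17\epsilon}.\tag{5}
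$$

*Step 2: the label is nearly determined by the seed and the past.* Condition on $(\omega,v_{<h})$, and let $v^\circ$ be the conditional mean of $v_h$. Each coordinate of $v_h$ averages $n$ independent signs, so $\mathbb E\|v_h-v^\circ\|_\infty\le\sqrt{M/n}$.

By Lemma B.3, $\ell_h$ lies outside the support of $p(v^\circ)$ with probability at most $\Lambda\sqrt{M/n}\le1/\ln|\mathcal L|$. That support has at most $D+1$ labels. Splitting on whether $\ell_h$ belongs to it gives
$$
\mathrm{Ent}(\ell_h\mid\omega,v_{<h})\le\ln2+\ln(D+1)+1\le\ln(11D).\tag{6}
$$

*Step 3: summing over steps.* By data processing, (5) and (6),
$$
I(\omega;v_h\mid v_{<h})\ge I(\omega;\ell_h\mid v_{<h})\ge\ln\frac{w_h^2}{3200\,D\epsilon^2}.
$$
The left side is also nonnegative. By the chain rule, its sum over $h$ is $I(\omega;v_1,\dots,v_H)\le\mathrm{Ent}(\omega)$. ∎

**Remark B.6** (Observations through states). The encoded rewards can be removed at the price of $q^2$ states. Give later teams reward zero, and let $s_{h+1}=(y,P_{\ell_h}(y))$ for $\ell_h\sim p(v_h)$ and a uniform $y\in\mathbb F$. In the proof, condition on $s_1,\dots,s_h$ in place of $v_{<h}$. Inequalities (4) and (6) are unchanged.

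By (3), the collision probability of $P_{\ell_h}(y)$, averaged over $y$, is at most $\|\bar p\|_2^2+\epsilon^4$. Its entropy given $y$ and the past is thus at least $2\ln(w_h/(18\epsilon))$. Given $\omega$ as well, its entropy is at most $\ln(11D)$. Proposition B.5 follows with $3600$ in place of $3200$.

### B.5 Proofs of the results in Section 4

*Proof of Theorem 4.1.* Rounding $\epsilon$ up to a power of $1/2$ affects only the constants. Take $d=\lceil CL\rceil$, with $C$ large enough that Theorem B.1 applies and $J(Q+H/\epsilon)<2^{c_0d}$. Then $D=O(L^2)$, and the game $\mathcal G(f,\epsilon)$ has $m\le H(L/\epsilon)^{C_0}$ agents. Choose $c$ so that $3200D\le(L/c)^2$.

Suppose that $T$ is below the stated bound. Given oracle access to $f$, run the algorithm on $\mathcal G(f,\epsilon)$, answering each query with $J$ evaluations of $f$. Then simulate $1/\epsilon$ independent episodes of its output, and check whether any $v_h$ is solving. This uses at most $J(Q+H/\epsilon)$ evaluations in total.

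If the algorithm succeeds, its seed has entropy at most $\ln T$. By Proposition B.5, each simulated episode then contains a solving vector with probability greater than $\epsilon$. We thus find an $\epsilon_0$-fixed point with probability at least $\frac12(1-e^{-1})>\frac14$. This contradicts Theorem B.1. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $Q=2TH$ and $\epsilon=c'T^{-1/(2H)}/(H\ln(3HT))$. Then $L\le(4+\ln(1/c'))\ln(3HT)$. For small enough $c'$, we have $(c/(H\epsilon L))^{2H}>T$. So on some game, with probability at least $1/2$, the mixture of the policies played is not an $\epsilon$-CCE. ∎

*Proof of Theorem 4.3.* Let $f$ be the function from Section B.1. Let $\epsilon$ be the largest power of $1/2$ below $(2dH)^{-C_\eta}$. Since $D=O(d\ln(1/\epsilon))$, a large enough constant $C_\eta$, depending only on $\eta$, ensures that $3200DH^2<\epsilon^{-\eta}$.

The game $\mathcal G(f,\epsilon)$ has polynomially many agents, and its rewards can be computed exactly in polynomial time. Indeed, Lemma B.2 lists the support of $\nu_0$. If the weights are stored over a common denominator, each of the $J=O(\ln(1/\epsilon))$ updates multiplies their bit length by at most a constant. Finally, $p(v)$ is found by sorting $D$ thresholds.

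The seed of the given CCE has entropy at most $(2-\eta)H\ln(1/\epsilon)$, which is below the bound in Proposition B.5. Each episode therefore contains a solving vector with probability greater than $\epsilon$. Among $2/\epsilon$ episodes we find one with probability at least $1-e^{-2}>2/3$, and it yields a solution of the instance. ∎

*Proof of Corollary 4.4.* Write $x=\ln(1/\epsilon)$ and $y=\ln(1/\gamma)$, and let $H_0=\lceil(x+\ln2)/y\rceil$. Rewards after step $H_0$ total at most $\epsilon/2$. For $t\ge0$, comparison with an integral gives
$$
t^2/y\ \le\ \sum_{h\ge1}2\,[t-(h-1)y]_+\ \le\ t^2/y+2t.\tag{7}
$$

For the upper bound, run Algorithm 1 on the first $H_0$ steps, with $\delta=1/(3m)$ and $K_h=\lceil x^8(\gamma^{h-1}/\epsilon)^2\rceil$. By (7), $\ln N\le x^2/y+O(x\ln x)$, and so $\iota=O(x^2)$. Since $W_h\le\gamma^{h-1}$, Theorem 3.1 bounds the average regret on these steps by $O(\iota H_0\epsilon/x^4)=O(\epsilon/x)$. This is at most $\epsilon/2$ for small $\epsilon$.

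For the lower bound, we now know that $\ln T_\epsilon=O(x^2)$. Apply Theorem 4.1 with horizon $H_0$ and $Q=2H_0T_\epsilon$, setting all later rewards to zero. Then $L=O(x^2)$ and $m=\mathrm{poly}(1/\epsilon)$. Inequality (7), with
$$t=\ln\frac{c(1-\gamma)}{\epsilon L}=x-O(\ln x),$$
gives $\ln T_\epsilon\ge x^2/y-O(x\ln x)$. ∎

## References

- [AGHP92] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
- [AKSZ24] I. Anagnostides, A. Kalavasis, T. Sandholm, M. Zampetakis. On the complexity of computing sparse equilibria and lower bounds for no-regret learning in games. *ITCS*, 2024.
- [Bab16] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.
- [CDF+26] F. Chen, C. Daskalakis, G. Farina, N. Golowich, C. Platanos. On the computation of sparse equilibria in normal-form games. arXiv:2612.12219.
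- [DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
- [DFG21] C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. *NeurIPS*, 2021.
- [DFHM22] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.
- [ELS+22] L. Erez, T. Lancewicki, U. Sherman, T. Koren, Y. Mansour. Regret minimization and convergence to equilibria in general-sum Markov games. arXiv:2207.14211.
- [FGK23] D. J. Foster, N. Golowich, S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*, 2023.
- [Fre75] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- [GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Information Theory*, 1999.
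- [HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- [JLWY21] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- [MB21] W. Mao, T. Başar. Provably efficient reinforcement learning in decentralized general-sum Markov games. arXiv:2110.05682.
- [Neu15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- [NN93] J. Naor, M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Computing*, 1993.
- [NO99] A. Neyman, D. Okada. Strategic entropy and complexity in repeated games. *Games and Economic Behavior*, 1999.
- [PR24a] B. Peng, A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357.
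- [PR24b] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- [SMB22] Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.
- [YAB26] A. E. Yorulmaz, U. Aydın, T. Başar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504.
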